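\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}{\mathcal T}
\newcommand{\m}{\mathfrak m}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1}}

\title[How long can DNNs follow a wave?]{How long can deep neural networks follow a wave?\\ Sharp bounds in high dimensions}
\author{Claude}
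\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask up to which time, as a function of the dimension $d$, ReLU networks of polynomial size can approximate a wave whose data they approximate. For linear waves with data whose directional derivatives of order $n$ are bounded by $(n!)^s$, this time is of order $d^{-1/2}(\log d)^{3/2-s}$ if $s<3/2$, and of order $d^{1-s}$ if $s\ge 3/2$. We also give matching bounds for the cost at later times, until it becomes exponential in $d$. For bounded band-limited data at time one, the worst-case size is $\exp(\Theta(d^{1/3}))$. The lower bounds are unconditional, allow any depth and any weights, and hold for the relative mean square error inside the light cone. For $s\le1$ we construct a branching representation in every dimension. It yields the same two-sided bounds for potentials and power nonlinearities, under an explicit smallness condition on the coupling.
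\end{abstract}

\maketitle

\section{Introduction}

\subsection{Approximation of waves via DNN}

Deep neural networks (DNNs) approximate a family of functions on $\R^d$ without the curse of dimensionality if accuracy $\varepsilon$ can be reached with a number of parameters polynomial in $d$ and $1/\varepsilon$. For Kolmogorov and semilinear heat equations, this property passes from the data to the solution on every fixed time interval \cite{GHJW,HJKN}. The proofs express the solution through expectations and turn a Monte Carlo sample into a network.

\medskip

Mu\~noz and Valenzuela \cite{MV} carried this method over to linear and nonlinear waves in dimensions $d=1,2,3$, with the error measured inside the light cone. They rely on the branching representation of Henry-Labord\`ere and Touzi \cite{HLT}. Related representations appear in \cite{DMT,BM} and, recently, in \cite{CP}. For the wave operator these constructions stop at $d=3$, the last dimension in which the fundamental solution is a measure, and \cite{MV} leaves the cost in large dimensions open.

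\medskip

Here we let the time depend on the dimension, and ask the following question.

\begin{quote}
\emph{Up to which time $T=T(d)$ does polynomial approximability pass from the data to the wave, and what is the cost afterwards?}
\end{quote}

Some smoothness must be assumed, since in high dimensions focusing makes the wave propagator unbounded on $L^\infty$ \cite{Lit}. We answer the question on the scale of Gevrey classes, from band-limited functions upwards. Below the Gevrey index $s=3/2$, the logarithm of the cost is of order $(dT^2)^{1/(3-2s)}$ as long as this number lies between a multiple of $\log d$ and $d$. From $s=3/2$ on, the cost jumps from polynomial to exponential when $T$ changes by a constant factor. In particular, the main theorem of \cite{MV} has no version uniform in $d$ at a fixed time, even for the free equation with small band-limited data.

\medskip

Among earlier lower bounds, those of \cite{GIJK} restrict the depth and the weights of the network. Those of \cite{Sch} concern solution operators, with weights depending continuously on the equation. We count by means of the Vapnik--Chervonenkis dimension, as Yarotsky \cite{Yar} did for Sobolev classes. The difficulty is that the data must now be easy while the solutions are hard. That focusing can bring out information hidden in the data at tiny amplitudes is an idea of Pour-El and Richards \cite{PR}, who used it in computability theory with $d=3$. Our upper bounds use Maurey's sampling argument \cite{Bar}, Cauchy's majorants, random trace estimation \cite{Hut} and Finner's inequality \cite{Fin}. Trees carrying derivatives of the data were used for parabolic equations in \cite{NPP}. To our knowledge, the dependence on $d$ and $T$ found below is new.

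\subsection{Setting}

Let $d\ge2$, $T>0$, $\kappa\in\R$ and $p\in\{0,1,2,\dots\}$. We consider classical solutions of
\begin{equation}\label{wave}
\begin{cases}
\partial_{tt}U-\Delta U=\kappa\,c(t,x)\,U^p&\text{in }[0,T]\times\R^d,\\
U(0,\cdot)=0,\quad \partial_tU(0,\cdot)=f&\text{in }\R^d.
\end{cases}
\end{equation}
They are unique by the energy inequality on cones. We write $S(t)f$ for the solution with $\kappa=0$. Duhamel's formula then reads
\begin{equation}\label{duhamel}
U(t)=S(t)f+\kappa\int_0^tS(\tau)\big[c(t-\tau)\,U(t-\tau)^p\big]\,d\tau .
\end{equation}

For $s\ge0$, let $\G_s$ be the set of smooth functions $\varphi:\R^d\to\R$ such that
\begin{equation}\label{gevrey}
\|\partial_{\theta_1}\cdots\partial_{\theta_n}\varphi\|_\infty\le (n!)^s\qquad\text{for all }n\ge0,\quad |\theta_1|,\dots,|\theta_n|\le1 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm. By Banach's theorem on symmetric multilinear forms \cite{Ban}, it suffices to check \eqref{gevrey} for $\theta_1=\dots=\theta_n$. The class $\G_0$ consists of the functions bounded by $1$ with Fourier spectrum in the closed unit ball. For example, in every dimension,
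\[
\cos|x|\in\G_0,\qquad e^{-|x|^2/2}\in\G_{1/2},\qquad (1+|x|^2)^{-1}\in\G_1 .
\]
Throughout, $c$ is continuous and the set of data
\[
\D:=\{f\}\cup\{c(t,\cdot):0\le t\le T\}
\]
is contained in $\G_s$. The results are expressed through
\begin{equation}\label{Lambda}
\Lambda:=(dT^2)^{\frac1{3-2s}}\quad(s<\tfrac32),\qquad\qquad
T_s(d):=\begin{cases}d^{-1/2}(\log d)^{3/2-s},&s<3/2,\\ d^{1-s},&s\ge3/2.\end{cases}
\end{equation}
For $s<3/2$, one has $\Lambda=\log d$ at $T=T_s(d)$, and $\Lambda=d$ at $T=d^{1-s}$.

\section{Representation of linear waves}\label{sec:lin}

\subsection{Kirchhoff's formula with constants}

In high dimensions a wave is no longer an average of its data. We write it as a signed average of normalized derivatives of the data.

\begin{definition}\label{def:mon}
A \emph{monomial} is a function
\[
X(x)=\prod_{v=1}^r\frac{\partial_{\theta_v}^{n_v}\varphi_v(x+y_v)}{(n_v!)^s},\qquad \varphi_v\in\D,\quad|\theta_v|\le1,\quad|y_v|\le T .
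\]
Its \emph{length} is $\ell(X)=\sum_v(1+n_v)$. A function $u$ has a \emph{representation of weight $V$} if there are a measurable family of monomials $X_\omega$ and a signed measure $\mu$ such that
\[
u(x)=\int X_\omega(x)\,\mu(d\omega)\quad\text{for all }x\in\R^d,\qquad \int e^{\ell(X_\omega)}\,|\mu|(d\omega)\le V .
\]
\end{definition}

By \eqref{gevrey}, every monomial is bounded by $1$ and is $\ell(X)^{s+1}$-Lipschitz. In sums such as the next one, the term $k=0$ equals $1$.

\begin{lemma}\label{lem:kirch}
For $\varphi\in\D$ and $0\le t\le T$, the function $S(t)\varphi$ has a representation of weight
\[
eT\sum_{k=0}^d\big(5e^4\,dT^2\,k^{2s-3}\big)^{k/2}.
\]
\end{lemma}

\begin{proof}
Let $2m+3$ be the odd number in $\{d,d+1\}$. Let $\theta$ be the projection to $\R^d$ of a uniform point of the unit sphere of $\R^{2m+3}$, and put $h(t)=\E\varphi(x+t\theta)$. Kirchhoff's formula and the method of descent \cite[\S2.4.1]{Eva} give
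\begin{equation}\label{kirch}
S(t)\varphi(x)=\frac{(t^{-1}\partial_t)^m(t^{2m+1}h)}{3\cdot5\cdots(2m+1)}
=t\prod_{i=1}^m\Big(1+\frac{t\partial_t}{2i+1}\Big)h
=\sum_{k=0}^m\beta_k\,t^{k+1}\,\E\,\partial_\theta^k\varphi(x+t\theta).
\end{equation}
The coefficients are defined by $\prod_i(1+t\partial_t/(2i+1))=\sum_k\beta_kt^k\partial_t^k$. They are nonnegative, and $\beta_0=1$. Applying this identity to $t^k$, for $1\le k\le m$, we find
\[
(k!\,\beta_k)^2\le\prod_{i=1}^m\Big(1+\frac k{2i+1}\Big)^2\le\prod_{i=1}^{2m}\Big(1+\frac ki\Big)=\binom{2m+k}{k}\le\Big(\frac{5d}k\Big)^k .
\]
Since $(k/e)^k\le k!\le k^k$, it follows that $\beta_k(k!)^s\le(5e^2dk^{2s-3})^{k/2}$. The weight of \eqref{kirch} is $\sum_k\beta_kt^{k+1}(k!)^se^{1+k}$, and the lemma follows.
\end{proof}

For $s<3/2$ and $y>0$, one has
\begin{equation}\label{sum}
\sum_{k\ge0}(y\,k^{2s-3})^{k/2}\le2\exp\Big(\tfrac32(4y)^{\frac1{3-2s}}\Big).
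\end{equation}
Indeed, with $Y=(4y)^{1/(3-2s)}$, the $k$-th term equals $2^{-k}(Y/k)^{(3-2s)k/2}$, and $(Y/k)^k\le e^Y$.

\begin{remark}[On the index $3/2$]
For $s<3/2$ and $T\le d^{1-s}$, the largest term in Lemma \ref{lem:kirch} has index of order $\Lambda$. For $s\ge3/2$, the terms decay geometrically until $T$ is of order $d^{1-s}$, and then the last one becomes exponentially large. These are the two regimes in \eqref{Lambda}.
\end{remark}

\subsection{The propagator as a power series}

Let $\psi$ be smooth with bounded derivatives, and suppose that $\sum_jt^{2j}\|\Delta^j\psi\|_\infty/(2j)!<\infty$. Then
\begin{equation}\label{series}
S(t)\psi=\sum_{j\ge0}\frac{t^{2j+1}}{(2j+1)!}\,\Delta^j\psi .
\end{equation}
Indeed, the series and its first time derivative converge uniformly on $[0,t]\times\R^d$. The sum solves the wave equation in distributions with the right Cauchy data, and such a solution is unique.

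If $\theta$ is uniform on the unit sphere of $\R^d$, the moments of $\theta$ give
\begin{equation}\label{pizzetti}
\Delta^j=\gamma_j\,\E\,\partial_\theta^{2j},\qquad
\gamma_j=\prod_{i=1}^j\frac{d+2i-2}{2i-1}\le\min\Big\{d^j,\ \Big(\frac{e(d+2j)}j\Big)^j\Big\}.
\end{equation}

\section{Nonlinear waves: branching in every dimension}\label{sec:branch}

We keep the genealogical trees of \cite{HLT}, but the particles no longer move. Instead, each particle contributes the operator \eqref{series}, whose derivatives fall on the particle and its descendants. Each Laplacian thereby links two particles, or one particle to itself. This produces a graph, and the key estimate is that the cost of the graph factorizes over its vertices.

Let $\Gamma$ be a finite multigraph with degrees $n_v$. Loops are allowed and count twice. Given $\varphi_v\in\D$ for each vertex, and writing $\nabla_v$ for the gradient in $x_v$, define
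\[
C_\Gamma(x):=\Big[\prod_{\text{edges }\{v,w\}}\nabla_v\cdot\nabla_w\Big]\prod_v\varphi_v(x_v)\,\Big|_{x_v=x\text{ for all }v}.
\]
Put $\m_0=1$ and $\m_n=(n!)^{s-1}\big(2n(d+2n)\big)^{n/2}$ for $n\ge1$.

\begin{lemma}\label{lem:graph}
The function $C_\Gamma$ is an integral of monomials of length $\sum_v(1+n_v)$ against a signed measure of total variation at most $\prod_v\m_{n_v}$.
\end{lemma}

\begin{proof}
Attach a standard Gaussian vector $G_e\in\R^d$ to each edge $e$, and a uniform sign $\sigma_h$ to each half-edge $h$, all independent. Let $e(h)$ be the edge containing $h$, and put $\zeta_v=\sum_{h\text{ at }v}\sigma_hG_{e(h)}$. We use the identities
\[
\nabla_v\cdot\nabla_w=\E\,(G_e\cdot\nabla_v)(G_e\cdot\nabla_w),\qquad
\prod_{h\text{ at }v}\partial_{G_{e(h)}}=\frac1{n_v!}\,\E_\sigma\Big[\Big(\prod_{h\text{ at }v}\sigma_h\Big)\partial_{\zeta_v}^{n_v}\Big],
\]
the second of which is polarization. They give
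\[
C_\Gamma(x)=\E\Big[\Big(\prod_h\sigma_h\Big)\Big(\prod_v(n_v!)^{s-1}|\zeta_v|^{n_v}\Big)X(x)\Big],
\]
where $X$ is the monomial with $y_v=0$ and $\theta_v=\zeta_v/|\zeta_v|$ (and $\theta_v=0$ if $\zeta_v=0$).

Fix the signs. Finner's inequality \cite{Fin} states that $\E\prod_v|F_v|\le\prod_v(\E F_v^2)^{1/2}$ when the $F_v$ are functions of independent variables and each variable enters at most two of them. It applies to $F_v=|\zeta_v|^{n_v}$. Moreover, $\zeta_v$ is a centered Gaussian vector whose covariance is $\lambda\,\mathrm{Id}$ for some $\lambda\le2n_v$. Hence
\[
\E|\zeta_v|^{2n_v}=\lambda^{n_v}\,d(d+2)\cdots(d+2n_v-2)\le\big(2n_v(d+2n_v)\big)^{n_v}.\qedhere
\]
\end{proof}

\begin{theorem}[Branching representation]\label{thm:branch}
Let $0\le s\le1$ and $p\ge1$. There is $C_1=C_1(s)$ with the following property. Put $A=C_1e^{C_1\Lambda}$ and suppose that
\begin{equation}\label{small}
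T\le d^{1-s}/100,\qquad |\kappa|\,(2AT)^{p+1}\le1 .
\end{equation}
Then \eqref{wave} has a classical solution on $[0,T]\times\R^d$. For each $t\in[0,T]$, the function $U(t)$ has a representation of weight $2AT$, and $\|U(t)-S(t)f\|_\infty\le T/4$.
\end{theorem}

The proof is in Appendix \ref{app:nl}. The second condition in \eqref{small} plays the role of the no blow-up hypothesis of \cite{MV}, with the sizes of $f$ and $c$ multiplied by $A$.

\section{Main results}\label{sec:main}

We write $\mathcal R(\Phi)$ for the function realized by a ReLU network $\Phi$. Its \emph{size} $\mathcal P(\Phi)$ is the number of nonzero weights and biases, as in \cite{MV}. Let
\[
\|u\|_T:=\Big(\frac1{|B(0,T)|}\int_{B(0,T)}u^2\,dx\Big)^{1/2}\le\|u\|_{L^\infty(B(0,T))}.
\]

\begin{assumptions}\label{ass}
Fix $s\ge0$, $\alpha>0$ and $a,B\ge1$. A function $\varphi$ on $\R^d$ is \emph{admissible} if it satisfies:
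\begin{enumerate}
\item[(a)] Regularity: $\varphi\in\G_s$.
\item[(b)] DNN approximation: for all $R\ge1$ and $\delta\in(0,1]$ there is a network $\Phi$ with
\[
\|\varphi-\mathcal R(\Phi)\|_{L^\infty(B(0,R))}\le\delta,\qquad \mathcal P(\Phi)\le B(dR)^a\delta^{-\alpha}.
\]
\end{enumerate}
We assume that every element of $\D$ is admissible.
\end{assumptions}

\begin{theorem}[Upper bound for linear waves]\label{thm:up}
Let $p=0$ and $|\kappa|\le1$. Under Assumptions \ref{ass} there is $C=C(s,\alpha,a,B)$ such that the following holds. For all $d\ge2$, $t\in[0,T]$, $R\ge1$ and $\varepsilon\in(0,1]$, there is a network $\Phi$ with $\|U(t)-\mathcal R(\Phi)\|_{L^\infty(B(0,R))}\le\varepsilon$ and
\begin{enumerate}
\item $\mathcal P(\Phi)\le(dR/\varepsilon)^Ce^{C\Lambda}$, if $s<3/2$;
\item $\mathcal P(\Phi)\le(dR/\varepsilon)^C$, if $s\ge3/2$ and $T\le d^{1-s}/40$.
\end{enumerate}
\end{theorem}

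\begin{theorem}[Lower bound for linear waves]\label{thm:low}
For all $s\ge0$ and $\alpha>0$ there are $a,B,C\ge1$, depending only on $s$ and $\alpha$, such that the following holds. Suppose that $d\ge2$, $T>0$ and $J$ satisfy
\begin{equation}\label{range}
C\log d\le J\le d,\qquad dT^2\ge CJ^{3-2s}.
\end{equation}
Then there is an admissible $f$ with $\|f\|_\infty\le e^{-J/C}$ and $\|S(T)f\|_T=T$, such that for every network $\Phi$,
\[
\|S(T)f-\mathcal R(\Phi)\|_T\le T/2\quad\Longrightarrow\quad\mathcal P(\Phi)\ge e^{J/C}.
\]
\end{theorem}

\begin{remark}[The bounds match]
Let $s<3/2$, and let $\Lambda$ lie between a large multiple of $\log d$ and $d$. Then \eqref{range} holds with $J=C^{-1/(3-2s)}\Lambda$. So the worst-case size for accuracy $T/2$ inside the light cone is $\exp(\Theta(\Lambda))$. At $T=1$, this is $\exp(\Theta(d^{1/3}))$ for $\G_0$, $\exp(\Theta(d^{1/2}))$ for $\G_{1/2}$, and $\exp(\Theta(d))$ for $\G_1$. For any $s$, if $T\ge C d^{1-s}$ and $d$ is large, one may take $J=d$.
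\end{remark}

\begin{theorem}[Perturbed and nonlinear waves]\label{thm:nl}
Let $0\le s\le1$ and $p\ge1$, and suppose that \eqref{small} and Assumptions \ref{ass} hold.
\begin{enumerate}
\item The conclusion of Theorem \ref{thm:up}(1) holds for the solution $U$ of \eqref{wave}.
\item Assume also \eqref{range}, and let $a,B,C,f$ be as in Theorem \ref{thm:low}. For any admissible $c$, every network with $\|U(T)-\mathcal R(\Phi)\|_T\le T/4$ has size at least $e^{J/C}$.
\end{enumerate}
\end{theorem}

To answer the question of the introduction, fix $s,\alpha$, and take $a,B$ at least as large as in Theorem \ref{thm:low}. Call a sequence of times $(T_d)_{d\ge2}$ \emph{tractable} if there is $\eta$ with the following property. For all $d$, all $\varepsilon\in(0,1]$ and all admissible data, some network of size at most $(d/\varepsilon)^\eta$ approximates $U(T_d)$ within $\varepsilon$ in $L^\infty(B(0,T_d))$.

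\begin{cor}[The time horizon]\label{cor}
Let the couplings $\kappa_d$ satisfy $|\kappa_d|\le1$.
\begin{enumerate}
\item If $p=0$ and $s<3/2$, then $(T_d)$ is tractable if and only if $T_d=O(T_s(d))$.
\item If $p=0$ and $s\ge3/2$, then $(T_d)$ is tractable when $T_d\le T_s(d)/40$. When $T_d\ge CT_s(d)$ it is not, and size $e^{d/C}$ is necessary for large $d$.
\item If $p\ge1$ and $s\le1$, the equivalence in {\rm(1)} holds for all sequences $(T_d,\kappa_d)$ satisfying \eqref{small}. There is $c_0=c_0(s)>0$ such that \eqref{small} is automatic when $T_d\le c_0T_s(d)$.
\end{enumerate}
\end{cor}

The proofs are organized as follows. Appendix \ref{app:dnn} converts a representation of weight $V$ into a network of size polynomial in $V$, and Appendix \ref{app:up} deduces Theorem \ref{thm:up}. Appendix \ref{app:low} proves Theorem \ref{thm:low}. There we store many independent signs in $f$, at an amplitude so small that Assumption \ref{ass}(b) allows a network to ignore them. The spherical wave issued from $\cos|x|$ then amplifies all of them at once. Appendix \ref{app:nl} treats $p\ge1$ and proves Corollary \ref{cor}.

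\medskip

Several questions remain open. We do not treat $p\ge1$ with $s>1$, where \eqref{series} may diverge. Well beyond the horizon, \eqref{small} forces $\kappa$ to be small, and we say nothing about couplings of order one there. Finally, Theorem \ref{thm:low} allows any $\alpha>0$, but it does not cover data approximable with size polynomial in $\log(1/\delta)$.

\appendix
\section*{Supplementary Material}

\section{Deep neural networks: review and two tools}\label{app:dnn}

\subsection{Review}

A network is a finite composition of affine maps, with $z\mapsto\max\{0,z\}$ applied componentwise between consecutive ones. We use the following facts, in which $C$ is an absolute constant.

\begin{enumerate}
\item[(N1)] An acyclic circuit of affine and ReLU gates, with $d$ inputs and $Q$ gates, wires and biases, is realized by a network of size at most $C(Q+d)^2$. To see this, use one layer per gate and carry earlier values forward by $z=\max\{0,z\}-\max\{0,-z\}$. In particular, sums, shifts, compositions and clipping to an interval have polynomial cost.

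\item[(N2)] For $M\ge1$ and $\delta\in(0,1)$, the product $xy$ is approximated within $\delta$ on $[-M,M]^2$ by a network of size at most $C\log(2M/\delta)$ \cite[Proposition 3]{Yar}.

\item[(N3)] The realizations of all networks with $d$ inputs and size at most $W$, clipped to a fixed interval, form a class of pseudo-dimension at most $C(W+d)^4$. Indeed, after deleting the units that have no nonzero incoming parameter, such a network has at most $W$ hidden units. So it is an instance of one circuit with $W$ units, each reading the inputs and all earlier units. This circuit has $O((W+d)^2)$ parameters and operations. By \cite{GJ}, a family of sets with $k$ real parameters, decided by $l$ arithmetic operations and comparisons, has VC dimension $O(kl)$.

\item[(N4)] Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $D$. A subset that is $\delta$-separated in $L^1$ of a probability measure has at most $e(D+1)(2e/\delta)^D$ elements \cite{Hau}.
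\end{enumerate}

\subsection{From representations to networks}

In this subsection and in Appendix \ref{app:up}, $C$ depends only on $s,\alpha,a,B$. Assumption \ref{ass}(b) concerns values only, so we first recover derivatives.

\begin{lemma}\label{lem:der}
Let $\varphi$ be admissible, $|\theta|\le1$ and $R\ge1$. Let $n\ge0$ and $L\ge\max\{2n,1\}$ be integers. Then $(n!)^{-s}\partial_\theta^n\varphi$ is approximated within $e^{-L}$ on $B(0,R)$ by a network of size at most $(dR)^Ce^{CL}$.
\end{lemma}

\begin{proof}
Let $w_0,\dots,w_L$ be the coefficients of $r^n$ in the Lagrange basis polynomials for the nodes $r_i=i/L$, $0\le i\le L$. Then $\sum_iw_iP(r_i)$ is the coefficient of $r^n$ in $P$ whenever $\deg P\le L$, and
\[
\sum_i|w_i|\le\sum_i\frac{2^LL^L}{i!\,(L-i)!}\le(4e)^L .
\]
Put $b=(8e^{2+s})^{-2}$ and $h=b\,(L!)^{(1-s)/L}\le L$. On $[0,1]$, the function $r\mapsto\varphi(x+hr\theta)$ differs from its Taylor polynomial of degree $L-1$ by at most $h^L(L!)^{s-1}=b^L$. Let $\psi$ be the realization given by Assumption \ref{ass}(b), with accuracy $b^L$ on $B(0,R+L)$. For $x\in B(0,R)$,
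\[
\Big|\frac{h^n}{n!}\,\partial_\theta^n\varphi(x)-\sum_iw_i\,\psi(x+hr_i\theta)\Big|\le2(4eb)^L .
\]
Multiply this by $(n!)^{1-s}h^{-n}=b^{-n}\rho^{s-1}$, where $\rho=(L!)^{n/L}/n!$. Since $1\le\rho\le L^n/n!\le e^L$, the factor is at most $b^{-L/2}e^{sL}$. The resulting error is at most $(8e^{1+s}\sqrt b)^L=e^{-L}$. The size bound follows from (N1).
\end{proof}

\begin{prop}\label{prop:sample}
Under Assumptions \ref{ass}, let $u$ have a representation of weight $V\ge1$. For $R\ge1$ and $\varepsilon\in(0,1]$, some network of size at most $\big(d(R+T)V/\varepsilon\big)^C$ approximates $u$ within $\varepsilon$ in $L^\infty(B(0,R))$.
\end{prop}

\begin{proof}
\step{1. Truncation.} Let $K=\lceil\log(4V/\varepsilon)\rceil$. Discarding the monomials of length greater than $K$ changes $u$ by at most $Ve^{-K}\le\varepsilon/4$. Call the remaining function $u_0$ and the remaining measure $\mu_0$. Let $V_0\le V$ be its total variation, which we may assume positive.

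\step{2. Sampling.} Draw $\omega_1,\dots,\omega_M$ independently from $|\mu_0|/V_0$, and put
\[
Y=\frac{V_0}M\sum_{i=1}^M\frac{d\mu_0}{d|\mu_0|}(\omega_i)\,X_{\omega_i}.
\]
Both $Y$ and $u_0=\E Y$ are $VK^{s+1}$-Lipschitz. The ball $B(0,R)$ has a net of mesh $\varepsilon/(8VK^{s+1})$ with at most $(24RVK^{s+1}/\varepsilon)^d$ points. By Hoeffding's inequality, at each point we have $|Y-u_0|>\varepsilon/4$ with probability at most $2\exp(-M\varepsilon^2/(32V^2))$. Hence, for some
\[
M\le C\,dV^2\varepsilon^{-2}\log(24RVK^{s+1}/\varepsilon),
\]
there is a sample with $|Y-u_0|\le\varepsilon/2$ on all of $B(0,R)$.

\step{3. Counting DNN sizes.} Each sampled monomial has at most $K$ factors. Approximate each factor by Lemma \ref{lem:der}, with $L=2K$ and radius $R+T$. Multiply the factors successively by (N2) with accuracy $e^{-L}$, clipping to $[-1,1]$ at every stage. The error in a monomial is at most $2Ke^{-2K}\le e^{-K}\le\varepsilon/(4V)$, so the error in $Y$ is at most $\varepsilon/4$. The total error is at most $\varepsilon$. Since $e^K\le4eV/\varepsilon$, the size bound follows from (N1).
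\end{proof}

\section{The upper bound: the linear case}\label{app:up}

\begin{proof}[Proof of Theorem \ref{thm:up}]
By \eqref{duhamel} and Lemma \ref{lem:kirch}, $U(t)$ has a representation of weight
\[
V=e(1+T)^2\sum_{k=0}^d\big(5e^4dT^2k^{2s-3}\big)^{k/2}.
\]
If $s<3/2$, then $T^2\le1+\Lambda^3$, and \eqref{sum} gives $V\le Ce^{C\Lambda}$. If $s\ge3/2$ and $T\le d^{1-s}/40$, then $5e^4dT^2k^{2s-3}\le5e^4/1600<1/4$ for $1\le k\le d$, so $V\le8e$. In both cases Proposition \ref{prop:sample} concludes the proof.
\end{proof}

\section{The lower bound: focusing inside the light cone}\label{app:low}

\subsection{Preliminaries}

We use two inequalities of Bernstein. First, an entire function of exponential type $\lambda$ that is bounded by $1$ on $\R$ has its $k$-th derivative bounded by $\lambda^k$ on $\R$ \cite[Chapter 11]{Boa}. Second, a polynomial $P$ of degree at most $L$ that is bounded by $1$ on $[-1,1]$ satisfies
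\[
|P(z)|\le\max_\pm\big|z\pm\sqrt{z^2-1}\big|^L\le e^{L|z|},\qquad z\in\mathbb C .
\]
Cauchy's estimate on the circle $|z|=k/L$ then gives
\begin{equation}\label{coef}
|P^{(k)}(0)|/k!\le(eL/k)^k,\qquad k\ge1 .
\end{equation}

Let $1\le n\le d$ and $N=\binom dn$. For $I\subset\{1,\dots,d\}$ with $|I|=n$, put $x^I=\prod_{i\in I}x_i$ and
\[
g_I(x):=\cos|x|\,\prod_{i\in I}\sin\frac{x_i}{\sqrt n},\qquad w_I(t,\cdot):=S(t)g_I .
\]
Along any line parametrized by arc length, $\cos|x|$ and the product of sines are entire functions of exponential type at most $1$. Both are bounded by $1$ on the line. Therefore
\begin{equation}\label{gI}
\|\partial_{\theta_1}\cdots\partial_{\theta_k}g_I\|_\infty\le2^k\qquad\text{for }|\theta_1|,\dots,|\theta_k|\le1 .
\end{equation}
By \eqref{pizzetti}, the expansion \eqref{series} holds for $g_I$ at all times, and
\begin{equation}\label{crude}
\|w_I(t)\|_\infty\le t\,e^{2t\sqrt d}.
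\end{equation}
With $y$ uniform in $B(0,1)$, define
\[
q(t):=t^{-1}\,\E\big[\sgn(y^I)\,w_I(t,ty)\big].
\]
By symmetry, $q$ does not depend on $I$.

\begin{lemma}[Focusing]\label{lem:focus}
Let $K=10^6$, and let $n,j$ be integers with $1\le n\le j$ and $Kj\le d$. Put $\tau=(Kj)^{3/2}/(80\sqrt d)$. Then
\[
M:=\max_{0\le t\le\tau}|q(t)|\ge e^j/N-1 .
\]
\end{lemma}

\begin{proof}
Let $g_{I,k}$ be the homogeneous part of degree $k$ in the Taylor series of $g_I$ at the origin. By \eqref{series},
\begin{equation}\label{bk}
q(t)=\sum_{k\ge0}b_kt^k,\qquad b_k=\sum_{0\le 2i\le k}\frac{\E\big[\sgn(y^I)\,\Delta^ig_{I,k}(y)\big]}{(2i+1)!}.
\end{equation}
Step 1 below shows that this double series converges absolutely. Note that $b_k=0$ unless $k-n$ is even and nonnegative. In particular $q(0)=0$, and $|q|$ is an even function.

\step{1. The high coefficients are small.} Since $\Delta^ig_{I,k}(y)=\partial_y^{k-2i}\Delta^ig_I(0)/(k-2i)!$, the bounds \eqref{pizzetti} and \eqref{gI} give, for $k\ge1$,
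\[
|b_k|\le2^k\gamma_{\lfloor k/2\rfloor}\sum_{0\le2i\le k}\frac1{(k-2i)!\,(2i)!}\le\frac{4^k\gamma_{\lfloor k/2\rfloor}}{k!}\le\Big(\frac{32e^3(d+k)}{k^3}\Big)^{k/2}.
\]
Here we used that $\gamma_i$ increases with $i$, and that $(2e(1+d/x))^{x/2}$ increases with $x>0$. For $k>Kj$ we have $(d+k)/k^3\le2d/(Kj)^3$, and so
\[
|b_k|\tau^k\le(64e^3/6400)^{k/2}\le2^{-k}.
\]
Thus the Taylor polynomial of $q$ of degree $Kj$ is bounded by $M+1$ on $[-\tau,\tau]$. Applying \eqref{coef} with $k=n+2j$, we obtain
\begin{equation}\label{bup}
|b_{n+2j}|\,\tau^{n+2j}\le(M+1)\,(eK/2)^{n+2j}.
\end{equation}

\step{2. One low coefficient is large.} Consider the cone of polynomials $x^IP(x_1^2,\dots,x_d^2)$, where $P$ has nonnegative coefficients. The Laplacian preserves this cone, and $\sgn(x^I)$ times any of its elements is nonnegative. From the series of the sine and cosine,
\[
(-1)^jg_{I,n+2j}-\frac{n^{-n/2}}{(2j)!}\,x^I|x|^{2j}
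\]
belongs to the cone. Hence there is no cancellation in \eqref{bk}, and we may keep only the term $i=j$ and only the polynomial $x^I|x|^{2j}$. Since $x^I$ is harmonic and homogeneous of degree $n$,
\[
\Delta^j\big(x^I|x|^{2j}\big)=x^I\prod_{i=1}^j2i\,(2i+d+2n-2),
\]
and the last product is at least $(2d)^jj!$. Using $(2j)!\,(2j+1)!\le24^j(j!)^4$, we get
\[
|b_{n+2j}|\ge n^{-n/2}\,\E|y^I|\,\Big(\frac d{12j^3}\Big)^j .
\]
The vector $y$ has the law of the first $d$ coordinates of $G/|G|$, with $G$ a standard Gaussian vector in $\R^{d+2}$. Therefore
\[
(2/\pi)^{n/2}=\E|G|^n\;\E|y^I|\le(d+2n)^{n/2}\,\E|y^I|,
\]
which gives $\E|y^I|\ge(5d)^{-n/2}$.

\step{3. Conclusion.} Insert these bounds and $\tau^2=K^3j^3/(6400d)$ in \eqref{bup}. We obtain
\[
M+1\ge\Big(\frac{Kj^3}{8000e^2\,nd^2}\Big)^{n/2}\Big(\frac K{19200e^2}\Big)^j\ge\Big(\frac nd\Big)^ne^j\ge\frac{e^j}N .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

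We take the constant $C$ in \eqref{range} as large as needed in terms of $s$ and $\alpha$.

\step{1. Choice of parameters.} Let $\nu=\min\{\alpha,1\}/16$ and $j=\lfloor J/K\rfloor$. For large $C$ we have $j\ge J/(2K)$, $j\ge8$ and $d\le e^{\nu j/2}$. Let $n$ be the largest integer in $[1,j]$ with $\binom dn\le e^{\nu j}$. Then $n<j$, because $\binom dj\ge K^j$. Since $\binom d{n+1}\le d\binom dn$, it follows that
\begin{equation}\label{N}
e^{\nu j/2}\le N\le e^{\nu j}.
\end{equation}
Lemma \ref{lem:focus} provides $t_*\in(0,\tau]$ with $|q(t_*)|\ge e^{15j/16}-1\ge e^{3j/4}$. Put $\Omega=t_*/T$ and $Y=j/(2s+2)$. By \eqref{range}, for large $C$,
\begin{equation}\label{Omega}
(2\Omega)^2\le\frac{J^3}{1600\,dT^2}\le\frac{J^{2s}}{1600\,C}\le Y^{2s}.
\end{equation}

\step{2. The data and their waves.} Let $u_I=S(T)[g_I(\Omega\,\cdot)]$. By scaling,
\[
u_I(Ty)=T\,t_*^{-1}\,w_I(t_*,t_*y),\qquad\text{so that}\qquad\|u_I\|_T\ge T|q(t_*)|\ge Te^{3j/4}.
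\]
The propagator commutes with reflections and permutations of the coordinates. So $u_I$ is odd in $x_i$ for $i\in I$ and even in the other variables. Hence the $u_I$ are orthogonal in $L^2(B(0,T))$, and they have equal norms. Put $\xi=T/(\sqrt N\,\|u_I\|_T)$. For $\sigma\in\{\pm1\}^N$, define
\[
f_\sigma:=\xi\sum_I\sigma_I\,g_I(\Omega\,\cdot),\qquad U_\sigma:=S(T)f_\sigma=\xi\sum_I\sigma_Iu_I .
\]
If $\sigma$ and $\sigma'$ differ in $h$ places, then
\begin{equation}\label{dist}
\|U_\sigma\|_T=T,\qquad\|U_\sigma-U_{\sigma'}\|_T=2T\sqrt{h/N}.
\end{equation}
Moreover $\xi N\le\sqrt N\,e^{-3j/4}\le e^{-j/2}$. Thus $\|f_\sigma\|_\infty\le e^{-j/2}$. By \eqref{crude} and $\tau\sqrt d\le d^{3/2}/80$, we also have $\|U_\sigma\|_\infty\le H:=Te^{d^2}$.

\step{3. The data are admissible.} By \eqref{gI}, \eqref{Omega} and $Y^k\le e^Yk!$, the directional derivatives of $f_\sigma$ of order $k$ are bounded by
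\[
e^{-j/2}\,Y^{sk}\le e^{-j/2+sY}(k!)^s\le(k!)^s .
\]
So $f_\sigma\in\G_s$.

It remains to check Assumption \ref{ass}(b). If $\delta\ge e^{-j/2}$, the zero network suffices. Otherwise \eqref{N} gives $N\le\delta^{-\alpha/8}$. On $B(0,R)$, replace the cosine and the sines in $g_I(\Omega\,\cdot)$ by their Taylor polynomials of degree $O(\Omega R+\log(2d/\delta))$, in the variables $|x|^2$ and $x_i$ respectively. Evaluate these polynomials and their product by (N2). This approximates $g_I(\Omega\,\cdot)$ within $\delta$ by a circuit of size polynomial in $d+\Omega R+\log(1/\delta)$. Since $\xi N\le1$, the corresponding linear combination approximates $f_\sigma$ within $\delta$. By (N1) and $\Omega\le d^s$, it is realized by a network of size at most
\[
C_2\,N^2\big(d+d^sR+\log(1/\delta)\big)^{C_2}\le B(dR)^a\delta^{-\alpha}.
\]
Here $C_2$ is absolute, and $a,B$ depend only on $s$ and $\alpha$.

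\step{4. Counting DNN sizes.} Let $W$ be the least integer such that every $U_\sigma$ is within $T/2$, in $\|\cdot\|_T$, of the realization of a network of size at most $W$. Clip these realizations to $[-H,H]$, which does not increase the errors, and call them $\psi_\sigma$.

By Hoeffding's inequality, a Hamming ball of radius $9N/25$ contains at most a fraction $e^{-N/26}$ of $\{\pm1\}^N$. A greedy choice therefore gives at least $e^{N/26}$ sign vectors at mutual distance at least $9N/25$. For two of them, \eqref{dist} yields
\[
\|\psi_\sigma-\psi_{\sigma'}\|_T\ge6T/5-T=T/5 .
\]
The functions $(\psi_\sigma+H)/(2H)$ take values in $[0,1]$. Their distances in the normalized space $L^1(B(0,T))$ are at least the squares of their $L^2$ distances, hence at least $e^{-2d^2}/100$. Now (N3) and (N4) give
\[
N\le C_3\,d^2\,(W+d)^4
\]
with an absolute constant $C_3$. By \eqref{N} and $J\ge C\log d$, we conclude that $W\ge e^{J/C}$ for large $C$. Take $f=f_\sigma$ for a sign vector $\sigma$ that requires size $W$. \qed

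\section{Perturbed and nonlinear waves}\label{app:nl}

\subsection{Proof of Theorem \ref{thm:branch}}

\step{1. The weight of one particle.} For $n\ge1$,
\[
\frac{(eT)^n\,\m_n}{n!}\le\big(2e^6T^2(d+2n)\,n^{2s-3}\big)^{n/2}.
\]
For $n\le d$, the right side is at most $(6e^6dT^2n^{2s-3})^{n/2}$. For $n>d$, it is at most $(6e^6T^2d^{2s-2})^{n/2}\le2^{-n}$, because $s\le1$ and $T\le d^{1-s}/100$. By \eqref{sum}, we can choose $C_1=C_1(s)$ so that
\begin{equation}\label{A}
e\sum_{n\ge0}\frac{(eT)^n\,\m_n}{n!}\le A=C_1e^{C_1\Lambda}.
\end{equation}
In particular, $A\ge1$.

\step{2. Trees.} Consider the finite rooted ordered trees $\tr$ in which every vertex has either $0$ or $p$ children. For the tree with one vertex, put $U_\tr(t)=S(t)f$. If the root has subtrees $\tr_1,\dots,\tr_p$, put
\begin{equation}\label{rec}
U_\tr(t)=\kappa\int_0^tS(\tau)\Big[c(t-\tau)\prod_{i=1}^pU_{\tr_i}(t-\tau)\Big]d\tau .
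\end{equation}
By \eqref{kirch}, these functions are smooth in $x$, and their spatial derivatives are bounded and jointly continuous.

Write $w\succeq v$ if $w$ is $v$ or a descendant of $v$. Give each vertex a lifetime $\tau_v\ge0$, and let $t_v$ be the sum of the lifetimes of $v$ and its ancestors. We require $t_v<t$ at internal vertices and $t_v=t$ at leaves. The free variables are thus the lifetimes of the $i(\tr)$ internal vertices, and $d\tau$ denotes Lebesgue measure in them. Let $\varphi_v=c(t-t_v,\cdot)$ at internal vertices and $\varphi_v=f$ at leaves. With $Q_v=\sum_{w,w'\succeq v}\nabla_w\cdot\nabla_{w'}$, we claim that
\begin{equation}\label{tree}
U_\tr(t,x)=\kappa^{i(\tr)}\int\Big[\prod_v\sum_{j\ge0}\frac{\tau_v^{2j+1}Q_v^j}{(2j+1)!}\Big]\prod_v\varphi_v(x_v)\,\Big|_{x_v=x}\,d\tau .
\end{equation}

\step{3. A one-dimensional majorant.} Expand the bracket in \eqref{tree} in the symbols $\nabla_w\cdot\nabla_{w'}$. The integrand becomes $\sum_\Gamma\lambda_\Gamma C_\Gamma(x)$, where $\Gamma$ runs over the multigraphs on the vertices of $\tr$ and $\lambda_\Gamma\ge0$. Now replace each $\nabla_v$ by a scalar variable $z_v$, and put $Z_v=\sum_{w\succeq v}z_w$. Writing $\ll$ for coefficientwise domination of power series, we have
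\[
\sum_\Gamma\lambda_\Gamma\prod_vz_v^{n_v(\Gamma)}=\prod_v\frac{\sinh(\tau_vZ_v)}{Z_v}\ll\prod_v\tau_v\,e^{\tau_vZ_v}=\prod_v\tau_v\,e^{t_vz_v}\ll\prod_v\tau_v\,e^{Tz_v}.
\]
Replace each power $z_v^n$ by $e^{1+n}\m_n$. By \eqref{A},
\[
\sum_\Gamma\lambda_\Gamma\prod_ve^{1+n_v}\m_{n_v}\le\prod_v(A\tau_v).
\]
By Lemma \ref{lem:graph}, the right side of \eqref{tree} therefore converges absolutely and has a representation of weight
\[
y_\tr(t):=|\kappa|^{i(\tr)}\int\prod_v(A\tau_v)\,d\tau .
\]

A Laplacian in $x$ acts as one more factor $Q_{\rm root}$. Multiplying the bracket by $\sum_jT^{2j}Q_{\rm root}^j/(2j)!$ only changes $e^{Tz_v}$ into $e^{2Tz_v}$ in the majorant. Since $2\le e$, the bound \eqref{A} still applies. So, once \eqref{tree} is known,
\begin{equation}\label{lap}
\sum_{j\ge0}\frac{T^{2j}}{(2j)!}\,\|\Delta^jU_\tr(t)\|_\infty\le y_\tr(t).
\end{equation}

We now prove \eqref{tree} by induction on the height of $\tr$. Let $\psi$ be the function to which the propagator of the root is applied. It is $f$ for the tree with one vertex, and otherwise it is the bracket in \eqref{rec}. By the induction hypothesis, $\psi$ is given by \eqref{tree} with $\tau_{\rm root}$ fixed, and without the series and the factor $\kappa$ attached to the root. The same majorant, with $\cosh(\tau_{\rm root}Z_{\rm root})$ as the factor of the root, shows that
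\[
\sum_{j\ge0}\frac{\tau_{\rm root}^{2j}}{(2j)!}\,\|\Delta^j\psi\|_\infty<\infty .
\]
Termwise differentiation is justified here, and in \eqref{lap}, by uniform convergence of the differentiated series. So \eqref{series} applies to $\psi$, and it yields \eqref{tree}.

\step{4. Summation.} Let $y_k$ be the sum of $y_\tr$ over the trees of height at most $k$. Then
\[
y_0(t)=At,\qquad y_{k+1}(t)=At+|\kappa|A\int_0^t\tau\,y_k(t-\tau)^p\,d\tau .
\]
If $y_k\le2AT$ on $[0,T]$, then by \eqref{small} the last term is at most $\frac T4|\kappa|(2AT)^{p+1}\le\frac T4$. By induction,
\begin{equation}\label{y}
\sum_\tr y_\tr(t)\le At+T/4\le2AT .
\end{equation}
Each $y_\tr$ is nondecreasing in $t$. So \eqref{lap} and \eqref{y} show that $\sum_\tr\sup_t\|\Delta^jU_\tr(t)\|_\infty<\infty$ for every $j$. By interior elliptic estimates, the series $U=\sum_\tr U_\tr$ converges absolutely and uniformly, together with each of its spatial derivatives.

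By \eqref{kirch}, $S(\tau)$ involves only finitely many derivatives, so we may sum \eqref{rec} over all trees. We find that $U$ satisfies \eqref{duhamel}, and hence is a classical solution of \eqref{wave}. By \eqref{y}, $U(t)$ has a representation of weight $2AT$. The tree with one vertex contributes $At$ to \eqref{y}, so the other trees contribute at most $T/4$. This gives $\|U(t)-S(t)f\|_\infty\le T/4$. \qed

\subsection{Proofs of Theorem \ref{thm:nl} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:nl}]
Part (1) follows from Theorem \ref{thm:branch} and Proposition \ref{prop:sample}, with $V=\max\{1,2AT\}$ and $T\le d$. For part (2), Theorem \ref{thm:branch} shows that a function within $T/4$ of $U(T)$ is within $T/2$ of $S(T)f$. So Theorem \ref{thm:low} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $s<3/2$. If $T_d=O(T_s(d))$, then $(T_d)$ is bounded and $\Lambda=O(\log d)$. Theorems \ref{thm:up}(1) and \ref{thm:nl}(1) then give tractability.

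Otherwise $\Lambda/\log d\to\infty$ along a subsequence. Put $J=\min\{d,\,C^{-1/(3-2s)}\Lambda\}$, with $C$ from Theorem \ref{thm:low}. Along the subsequence, $J/\log d\to\infty$, condition \eqref{range} eventually holds, and $\varepsilon=\min\{1,T_d/4\}$ is eventually at least $1/d$. Theorem \ref{thm:low} (with $c=0$) and Theorem \ref{thm:nl}(2) require size $e^{J/C}$ for this accuracy, which exceeds any fixed power of $d/\varepsilon$. This proves (1) and the equivalence in (3).

Part (2) follows from Theorem \ref{thm:up}(2), and from Theorem \ref{thm:low} with $J=d$ and $\varepsilon=\min\{1,T_d/2\}$.

Finally, let $s\le1$ and $T\le c_0T_s(d)$. Then $T\le c_0d^{1-s}$ and $\Lambda\le c_0^{2/(3-2s)}\log d$. For small $c_0$ this gives $A\le C_1d^{1/4}$, and so
\[
2AT\le2c_0C_1\,d^{-1/4}(\log d)^{3/2-s}\le1 .
\]
Hence \eqref{small} holds whenever $|\kappa|\le1$.
\end{proof}

\end{document}
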